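# When does scaling imply stability? A converse to the two time scales method for Lévy-driven processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of a stable Lévy process is often estimated from the way one statistic of the increments changes with the sampling interval. We ask which Lévy processes such a method accepts as stable. Let a continuous, positive, deterministic volatility be integrated against any symmetric Lévy process that is not compound Poisson. We prove that the log-increment estimator of Zhao and Wu (2009), computed with scale ratios 2 and 3, converges in probability to $\alpha\in[1,2]$ if and only if the driver is attracted to an $\alpha$-stable law at small times. For every $\alpha<1$ this is false. One more statistic restores the equivalence, because the stable laws are the extremals of a sharp inequality for logarithmic moments. For skewed drivers, constant volatility and $\alpha\geq1$, it suffices to difference the increments and to require that the fraction of positive increments has a limit in $(0,1)$. We also obtain a criterion for attraction of a random walk to a strictly stable law of index $\alpha\ge1$.

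*JEL classification:* C13, C14

*Keywords:* Domain of attraction; Lévy process; Mercerian theorem; Spitzer's condition; Stable index; Two time scales

## 1. Introduction

Much of the evidence for stable models of asset prices, from Mandelbrot (1963) onward, is evidence of scaling. One measures the typical size of a return over several horizons, finds a power law, and reads the exponent as $1/\alpha$. Müller et al. (1990) reported such a power law for mean absolute changes of exchange rates, and Todorov and Tauchen (2010) measure activity by comparing power variations across frequencies. Stability implies scaling. This paper concerns the reverse implication.

We work with the model
$$X_t=\int_0^t\sigma(s)\,dZ_s,\qquad 0\le t\le1, \tag{1}$$
observed at times $i/n$, where $\sigma$ is an unknown deterministic function and $Z$ is a Lévy process. For symmetric stable $Z$, Zhao and Wu (2009) estimated $\alpha$ by comparing average log-increments at two time scales, and estimated $\sigma$ by a local median. They left open the extension of their methods to other Lévy processes. Later work on pure-jump models, such as Todorov (2015) and Kulyk and Masuda (2026), assumes that the driver is locally stable. Such results give sufficient conditions. They do not say whether local stability is needed, or what a convergent index estimate reveals about the driver.

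Our first goal is a necessary and sufficient condition. For symmetric $Z$ we show that, if the estimator converges for the scale ratios 2 and 3 and the limit is at least one, then $Z$ is locally stable. We assume no density, monotonicity or moment condition on the Lévy measure. Thus in the range $1\le\alpha\le2$, which contains all the exchange rate estimates of Zhao and Wu, convergence of two numbers determines the whole limiting law of the rescaled returns. The threshold is exact. For each $\alpha<1$ we construct a process that is not locally stable, although its mean log-increment equals that of a stable process at every horizon.

Our second goal is to find the additional information needed when $\alpha<1$ or $Z$ is skewed. For $\alpha<1$, the variance of the log-increments suffices. This follows from an inequality whose equality cases are the symmetric stable laws. For skewed $Z$ we show that local stability of the symmetrized process, together with $\mathbb P(Z_t>0)\to\rho\in(0,1)$, implies local stability of $Z$.

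Converse results of this kind are called Mercerian. The classical ones concern linear transforms; see Bingham et al. (1987, Chapter 5). Here the transform is nonlinear in the characteristic exponent, and inverting it recovers only the increasing rearrangement of the exponent. The main step is to show that the exponent is monotone when $\alpha\ge1$.

The closest earlier results that we know are of three kinds. Braverman (1985) characterized normal and stable laws by exact identities for absolute moments of linear forms. Emery (1975) and Doney (1977) deduced stable attraction from Spitzer's condition on the probability of positivity, for certain random walks with one light tail. Ivanovs (2018) described the small-time domains of attraction in terms of the Lévy triplet.

Our converse theorems are qualitative and give no rate of approach to the stable law. Section 2 fixes the setting. Section 3 treats symmetric drivers, Section 4 the extremal inequality, Section 5 skewed drivers, and Section 6 absolute moments and random walks. All proofs are in Section 7.

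## 2. Lévy processes and local stability

Write $\mathbb Ee^{iuZ_t}=e^{-t\Psi(u)}$ and $\psi=\operatorname{Re}\Psi$. A *symmetric exponent* is a function
$$\chi(u)=\tau u^2+\int(1-\cos ux)\,\nu(dx), \tag{2}$$
where $\tau\ge0$ and $\nu$ is a Lévy measure. Thus $\psi$ is a symmetric exponent, and $\Psi=\psi$ when $Z$ is symmetric. Put $\chi^*(u)=\max_{[0,u]}\chi$. We use three standard properties; see Sato (1999) for background.

(P1) The function $\sqrt\chi$ is even, continuous and subadditive. Hence $\chi^*(\lambda u)\le4\lambda^2\chi^*(u)$ for $\lambda\ge1$, and the zeros of $\chi$ form a discrete group unless $\chi\equiv0$.

(P2) We have $|\chi(u+h)+\chi(u-h)-2\chi(u)|\le2\chi(h)$. Indeed, the second difference equals $2\tau h^2+2\int\cos(ux)(1-\cos hx)\,\nu(dx)$.

(P3) Infinitely divisible laws converge weakly if and only if their exponents converge locally uniformly.

**Definition 1.** The process $Z$ is *locally $\alpha$-stable* if $Z_t/a_t\Rightarrow S$ as $t\downarrow0$, for some $a_t>0$ and a nondegenerate strictly $\alpha$-stable variable $S$.

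For symmetric $Z$ and $\alpha<2$, this means that there is no Gaussian part and that $\nu(|x|>r)$ is regularly varying at zero with index $-\alpha$ (Ivanovs, 2018, Theorem 2).

**Condition 1.** The function $\sigma$ is deterministic, continuous and strictly positive on $[0,1]$, and $\psi$ is unbounded.

For symmetric $Z$, the last requirement excludes only compound Poisson processes. Most of their increments vanish, so their log-increments are undefined.

For $p\ge0$ let $\omega_p(du)=u^{-1-p}du$ on $(0,\infty)$. We write $|A|$ for Lebesgue measure and $\gamma$ for Euler's constant. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Estimating α from three time scales

Let $Y_i=X_{i/n}-X_{(i-1)/n}$. Fix an integer $k\ge2$ and form $N=\lfloor n/k\rfloor$ consecutive blocks $B_1,\dots,B_N$ of $k$ indices each. Define
$$D_j=\log\Big|\sum_{i\in B_j}Y_i\Big|-\frac1k\sum_{i\in B_j}\log|Y_i|,\qquad \hat H_{n,k}=\frac1{N\log k}\sum_{j=1}^ND_j,\qquad \hat\alpha_{n,k}=\frac1{\hat H_{n,k}}. \tag{3}$$
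For even $n$, $\hat\alpha_{n,2}$ is the estimator (10) of Zhao and Wu (2009).

To see what it measures, let $Z$ be symmetric and put $m(t)=\mathbb E\log|Z_t|$. When these means are finite,
$$m(kt)-m(t)=\int_0^\infty\{e^{-t\psi(u)}-e^{-kt\psi(u)}\}\frac{du}u. \tag{4}$$
The right side depends only on the distribution of $\psi$ under $du/u$. The question is whether a rearrangement of $|u|^\alpha$ can again be a characteristic exponent.

**Theorem 1.** *Let $Z$ be symmetric and let Condition 1 hold.*

(i) *The sequence $\hat H_{n,2}$ is bounded in probability if and only if there are $c,\eta,u_*>0$ such that*
$$\psi^*(\lambda u)\ge c\lambda^\eta\psi^*(u),\qquad \lambda\ge1,\ u\ge u_*. \tag{5}$$

(ii) *If $\hat\alpha_{n,2}$ and $\hat\alpha_{n,3}$ converge in probability to constants in $(0,\infty)$, the constants are equal. If their common value $\alpha$ is at least one, then $\alpha\le2$ and $Z$ is locally $\alpha$-stable.*

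(iii) *Conversely, let $Z$ be locally $\alpha$-stable with $0<\alpha\le2$. For every $k\ge2$ there are constants $\alpha_{n,k}\to\alpha$ such that*
$$\sqrt n(\hat\alpha_{n,k}-\alpha_{n,k})\Rightarrow N\big(0,\ k\alpha^4\operatorname{Var}(D)/\log^2k\big),$$
*where $D$ is the block statistic in (3) for iid symmetric $\alpha$-stable variables.*

For $k=2$ the variance is the one found by Zhao and Wu. Part (ii) is the main assertion. It also determines the range of validity of their volatility estimator when it is used together with the index estimators.

Fix $t\in(0,1)$. Let $\hat\sigma(t)$ be a weighted median of the values $n^{1/\alpha}|Y_i|$ with weights $K((i/n-t)/h_n)$. Here $K$ is a continuous, compactly supported probability density, $h_n\to0$ and $nh_n\to\infty$.

**Corollary 1.** *Let $Z$ be symmetric, let Condition 1 hold, and let $1\le\alpha\le2$. Then $(\hat\alpha_{n,2},\hat\alpha_{n,3},\hat\sigma(t))\to(\alpha,\alpha,\sigma(t))$ in probability if and only if $s^{-1/\alpha}Z_s\Rightarrow S$ as $s\downarrow0$, where $S$ is symmetric $\alpha$-stable and $|S|$ has median one.*

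Neither the bound $\alpha\ge1$ nor the second ratio can be dropped.

**Theorem 2.** (i) *For every $\alpha\in(0,1)$ there is a symmetric Lévy process $Z$ that is not locally stable, but for which $\mathbb E\log|Z_t|$ is the same as for the process with exponent $|u|^\alpha$, for all $t>0$. For this driver, $\hat\alpha_{n,k}\to\alpha$ in probability for every $k\ge2$ and every $\sigma$ in Condition 1.*

(ii) *For every $\alpha\in(0,2)$ and every single $k\ge2$, there is a symmetric driver that is not locally stable and for which $\hat\alpha_{n,k}\to\alpha$ in probability.*

Part (ii) is the familiar phenomenon of semistability. In part (i), no number of time scales helps.

Theorem 1 lets the sampling interval shrink. The next result applies to a fixed interval, such as one day, and uses finitely many horizons. Its constants do not depend on the process.

**Theorem 3.** *For every $\varepsilon>0$ there are an integer $k_0$ and a number $\delta>0$ with the following property. Let $Z$ be a symmetric Lévy process with $m(1),\dots,m(k_0)$ finite. If*
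$$|m(k)-m(1)-\alpha^{-1}\log k|\le\delta,\qquad k=2,\dots,k_0,$$
*for some $\alpha\in[1,2]$, then the law of $Z_1$ is within Kolmogorov distance $\varepsilon$ of a symmetric $\alpha$-stable law.*

## 4. An extremal property of stable laws

A symmetric $\alpha$-stable variable satisfies $\operatorname{Var}\log|S|=\pi^2/12+\pi^2/(6\alpha^2)$. This identity underlies the index estimator of Zolotarev (1986, Chapter 4), which uses shape rather than scaling. For other Lévy processes it becomes an inequality. Define
$$\bar H=\frac6{\pi^2}\int_1^\infty\frac{m(k)-m(1)}{k(k-1)}\,dk,\qquad \hat v_n=\frac1{2\lfloor n/2\rfloor}\sum_{j\le n/2}\big(\log|Y_{2j}|-\log|Y_{2j-1}|\big)^2.$$
The number $\bar H$ is a weighted average of the two-scale slopes $\{m(k)-m(1)\}/\log k$, with weights of total mass one.

**Theorem 4.** *Let $Z$ be a symmetric Lévy process.*

(i) *If $\mathbb E|Z_1|^\varepsilon+\mathbb E|Z_1|^{-\varepsilon}<\infty$ for some $\varepsilon>0$, then*
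$$\operatorname{Var}\log|Z_1|\ \ge\ \frac{\pi^2}{12}+\frac{\pi^2}6\bar H^2, \tag{6}$$
*with equality if and only if $Z$ is stable.*

(ii) *Let Condition 1 hold and let $0<\alpha\le2$. Without any moment assumption, $Z$ is locally $\alpha$-stable if and only if*
$$(\hat\alpha_{n,2},\hat\alpha_{n,3},\hat v_n)\to\Big(\alpha,\ \alpha,\ \frac{\pi^2}{12}+\frac{\pi^2}{6\alpha^2}\Big)\quad\text{in probability}.$$

## 5. Skewed drivers

Up to scale, a strictly stable law is determined by $\alpha$ and by its positivity parameter $\rho=\mathbb P(S>0)$. Let $\tilde\alpha_{n,k}$ be the estimator (3) computed from the differences $Y_{2i}-Y_{2i-1}$, $i\le n/2$. Let $\hat\rho_n=n^{-1}\sum_i\mathbf 1_{Y_i>0}$.

**Theorem 5.** *Let $Z$ be any Lévy process with $\psi$ unbounded, let $Z'$ be an independent copy, and let $0<\rho<1$.*

(i) *Let $0<\alpha\le2$. If $Z-Z'$ is locally $\alpha$-stable and $\mathbb P(Z_{1/n}>0)\to\rho$, then $Z$ is locally $\alpha$-stable with positivity parameter $\rho$.*

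(ii) *For $1\le\alpha\le2$ the following are equivalent:*

- (a) *$Z$ is locally $\alpha$-stable with positivity parameter $\rho$;*
- (b) *$(\tilde\alpha_{n,2},\tilde\alpha_{n,3},\hat\rho_n)\to(\alpha,\alpha,\rho)$ in probability for every $\sigma$ in Condition 1;*
- (c) *this convergence holds for $\sigma\equiv1$.*

For $\alpha<2$, the classical criterion for attraction requires regular variation of the two-sided tail, convergence of the ratio of the two tails, and a suitable centering. By part (i), the last two requirements can be replaced by convergence of one probability.

## 6. Absolute moments and random walks

The logarithm can be replaced by a power, and small times by large ones.

**Theorem 6.** *Let $1\le\alpha\le2$ and $0<p<\alpha$.*

(i) *Let $Z$ be a symmetric Lévy process. Suppose that $\mathbb E|Z_t|^p$ is finite, positive and regularly varying with index $p/\alpha$, either as $t\downarrow0$ or as $t\to\infty$. Then, in the same limit, $Z_t/(\mathbb E|Z_t|^p)^{1/p}$ converges to a nondegenerate symmetric $\alpha$-stable law.*

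(ii) *Let $S_n$ be any real random walk with iid steps, and let $S_n'$ be an independent copy. There are $a_n>0$ such that $S_n/a_n$ converges to a nondegenerate strictly $\alpha$-stable law if and only if both of the following hold:*

- *$\mathbb E|S_n-S_n'|^p$ is finite, positive and regularly varying with index $p/\alpha$;*
- *$\mathbb P(S_n>0)$ has a limit in $(0,1)$.*

For example, take a symmetric random walk and $H\in[1/2,1)$. Then $\mathbb E|S_n|$ is regularly varying with index $H$ exactly when the steps are attracted to the stable law of index $1/H$.

## 7. Proofs

For a symmetric variable $V$ with characteristic function $\varphi$ we use the standard inequalities
$$\mathbb P(|V|>x)\le Cx\int_0^{1/x}\{1-\varphi(u)\}\,du,\qquad \mathbb P(|V|<1/x)\le\frac Cx\int_0^x|\varphi(u)|\,du. \tag{7}$$
The second does not require symmetry. For $B>1$ define the truncated logarithm
$$\ell_B(y)=\frac12\log\frac{y^2+B^{-2}}{1+y^2B^{-2}}=-\log B+\int_0^\infty(1-\cos uy)(e^{-u/B}-e^{-uB})\frac{du}u. \tag{8}$$
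It satisfies $|\ell_B(y)|\le\min(\log B,|\log|y||)$. Taking expectations and letting $B\to\infty$ proves (4).

### 7.1. Sublevel sets of an exponent

For a symmetric exponent $\chi\not\equiv0$ and $v>0$, put
$$A_v=\{u>0:\chi(u)\le v\},\qquad q(v)=\int(\mathbf 1_{A_v}-\mathbf 1_{(0,1]})\,d\omega_0\in(-\infty,\infty].$$
Bounds such as the following are known from the theory of concentration functions; see Esseen (1968) and Halász (1977).

**Lemma 1.** *Let $U,v>0$ and $c_0=48^{-2}$.*

(i) *If $\chi^*(U)\ge9j^2v$ for an integer $j\ge1$, there are $u_1,\dots,u_j\in(0,U]$ such that the sets $u_i+A_v$ are disjoint and contained in $\{4v\le\chi\le16j^2v\}$.*

(ii) *We have $\int_0^Ue^{-\chi(u)}du\le12U\chi^*(U)^{-1/2}$. The set $\{u\in(U/2,U]:\chi(u)>c_0\chi^*(U)\}$ has Lebesgue measure at least $U/4$, and hence $\omega_0$-measure at least $1/4$.*

**Proof.** Choose $u_i$ with $\chi(u_i)=9i^2v$. By (P1), $\sqrt{\chi/v}$ lies in $[3i-1,3i+1]$ on $u_i+A_v$. This proves (i) and gives $j|A_v\cap(0,U]|\le2U$. Taking the largest admissible $j$, we obtain
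$$|A_v\cap(0,U]|\le12U\{v/\chi^*(U)\}^{1/2}.$$
This bound is trivial if no $j$ is admissible. For (ii), integrate it against $e^{-v}dv$, and also evaluate it at $v=c_0\chi^*(U)$. ◇

The next lemma is the source of the threshold $\alpha=1$.

**Lemma 2.** *Let $\alpha\ge1$. Suppose that $q(v)-\alpha^{-1}\log v$ is a finite constant, or that $v^{p/\alpha}\omega_p\{\chi>v\}$ is a finite positive constant for some $p>0$. Then $\chi(u)=c|u|^\alpha$ for some $c>0$.*

**Proof.** In the first case set $p=0$. After rescaling the argument of $\chi$, either hypothesis becomes
$$\omega_p\big(A_v\cap(r,\infty)\big)=\omega_p\big((0,r]\setminus A_v\big)<\infty,\qquad r=v^{1/\alpha},\ v>0. \tag{9}$$
In particular, the image of $\omega_p$ under $\chi$ has density $\alpha^{-1}v^{-1-p/\alpha}$ on $(0,\infty)$. If $\chi$ is nondecreasing on $[0,\infty)$, then (9) gives $A_v=(0,v^{1/\alpha}]$, which is the assertion.

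Otherwise there are $0<u'<u''$ with $\chi(u')>\chi(u'')$. Let $u_0$ maximize $\chi$ on $[0,u'']$ and put $v_0=\chi(u_0)$. Then $0<u_0<u''$. Since $(0,u_0]\subset A_{v_0}$, relation (9) gives
$$u_0\le v_0^{1/\alpha}. \tag{10}$$
Fix $\delta\in(0,u_0)$ so small that $v_0/2<\chi\le v_0$ on $[u_0-\delta,u_0+\delta]$ and $(1+\delta/u_0)^{1+p}<2$. We estimate
$$I(\lambda)=\int_{u_0-\delta}^{u_0+\delta}e^{-\lambda\{v_0-\chi(u)\}}du$$
in two ways as $\lambda\to\infty$. The image density gives
$$I(\lambda)\le(u_0+\delta)^{1+p}\int_{v_0/2}^{v_0}\frac{e^{-\lambda(v_0-v)}}{\alpha v^{1+p/\alpha}}\,dv=\{1+o(1)\}\frac{(u_0+\delta)^{1+p}}{\alpha v_0^{1+p/\alpha}\lambda}. \tag{11}$$

For a lower bound, pair $u_0+h$ with $u_0-h$. By (P2) and the arithmetic-geometric mean inequality,
$$I(\lambda)\ge2\int_0^\delta e^{-\lambda\chi(h)}dh=2\lambda\int_0^\infty e^{-\lambda v}|A_v\cap(0,\delta]|\,dv.$$
The density of $\omega_p$ is decreasing. So for $r=v^{1/\alpha}<\delta$, relation (9) implies
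$$|A_v\cap(0,\delta]|-r=|A_v\cap(r,\delta]|-|(0,r]\setminus A_v|\ge-r^{1+p}\omega_p\big(A_v\cap(\delta,\infty)\big).$$
The last measure is finite. It decreases to zero as $v\downarrow0$, because the zeros of $\chi$ are discrete. Thus $|A_v\cap(0,\delta]|\ge\{1-o(1)\}v^{1/\alpha}$, and
$$I(\lambda)\ge\{2-o(1)\}\Gamma(1+1/\alpha)\lambda^{-1/\alpha}. \tag{12}$$
If $\alpha>1$, then (12) contradicts (11). If $\alpha=1$, then (10)–(12) give $2\le(1+\delta/u_0)^{1+p}$, contrary to the choice of $\delta$. ◇

When $q(v)$ is finite, define
$$g(v)=2\int\big(\mathbf 1_{A_v}-\mathbf 1_{(0,e^{q(v)}]}\big)(u)\,\{\log u-q(v)\}\,\omega_0(du).$$
The integrand is nonnegative. Hence $g(v)\ge0$, with equality only if $A_v=(0,e^{q(v)}]$ up to a null set.

**Lemma 3.** *Let $V$ be a Lévy process with exponent $\chi$. Suppose that $\mathbb E|V_{t_0}|^{\pm\varepsilon}<\infty$ for some $t_0,\varepsilon>0$, and let $\xi$ be standard exponential. Then $q$ is finite and, for $t\ge t_0$,*
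$$\mathbb E\log|V_t|=-\gamma-\mathbb Eq(\xi/t),\qquad \operatorname{Var}\log|V_t|=\frac{\pi^2}{12}+\operatorname{Var}q(\xi/t)+\mathbb Eg(\xi/t). \tag{13}$$

**Proof.** We may take $\varepsilon\le1$. Put $\varphi=e^{-t\chi}$. For $t=t_0$ we have $1-\varphi(u)\le Cu^\varepsilon$ and
$$x^{-1}\int_0^x\varphi(u)\,du=\mathbb E\{\sin(xV_t)/(xV_t)\}\le Cx^{-\varepsilon}.$$
Both bounds persist for $t\ge t_0$, with constants depending on $t$. By (7), $|V_t|$ has finite moments of small positive and negative orders. Also, $|\varphi-\mathbf 1_{(0,1]}|\,u^{-p}$ is $\omega_0$-integrable for small $|p|$.

For small $p>0$, the formula $\int(1-\cos u)\,\omega_p(du)=\Gamma(1-p)\cos(\pi p/2)/p$ gives
$$\Gamma(1-p)\cos(\pi p/2)\,\mathbb E|V_t|^p=1+p\int(\mathbf 1_{(0,1]}-\varphi)\,d\omega_p=1-pI_0+p^2I_1+O(p^3),$$
where $I_j=\int(\varphi-\mathbf 1_{(0,1]})(\log u)^j\,d\omega_0$. The logarithm of $\Gamma(1-p)\cos(\pi p/2)$ is $\gamma p-\pi^2p^2/24+O(p^3)$. Comparing coefficients, we obtain
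$$\mathbb E\log|V_t|=-\gamma-I_0,\qquad \operatorname{Var}\log|V_t|=\pi^2/12+2I_1-I_0^2.$$
Now $\varphi(u)=\mathbb P(u\in A_{\xi/t})$, and
$$q(v)^2+g(v)=2\int(\mathbf 1_{A_v}-\mathbf 1_{(0,1]})\log u\,d\omega_0.$$
Fubini's theorem gives $I_0=\mathbb Eq(\xi/t)$ and $2I_1=\mathbb E(q^2+g)(\xi/t)$, which proves (13). The monotone function $q$ is finite almost everywhere, hence everywhere. ◇

### 7.2. Proofs of Theorem 1 and Corollary 1

The variables $Y_i$ are independent and symmetric, with exponents
$$\chi_i(u)=\int_{(i-1)/n}^{i/n}\psi(\sigma(s)u)\,ds.$$
With constants depending only on $\sigma$,
$$c\,\psi^*(u)/n\le\chi_i^*(u)\le C\psi^*(u)/n,\qquad u>0. \tag{14}$$
The upper bound follows from (P1). For the lower bound, average $\chi_i$ over $[0,u]$ and use Lemma 1(ii) and (P1). The same bounds hold for block sums, with constants depending also on $k$. By (7) and Lemma 1(ii), these variables are almost surely nonzero.

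The next lemma needs some care, because the $D_j$ need not be integrable and their large values can cancel.

**Lemma 4.** *If $\hat H_{n,2}$ is bounded in probability, then (5) holds.*

**Proof.** Take $k=2$. Choose $M\ge1$ such that $\mathbb P(|\sum_jD_j|>MN/2)\le0.01$ for all large $n$. The two increments in a block have the same sign with probability $1/2$, and in that case $D_j\ge\log2$. So $D_j$ has a median $\mu_j\ge0$.

Let $(D_j')$ be an independent copy of $(D_j)$. Lévy's inequality gives $\mathbb P(\max_j|D_j-D_j'|>MN)\le0.04$. By independence and the symmetrization inequality,
$$\sum_jp_j\le-2\log0.96<0.1,\qquad\text{where }p_j=\mathbb P(|D_j-\mu_j|>MN).$$
Let $\bar D_j$ be $D_j$ clipped to $[\mu_j-MN,\mu_j+MN]$, and let $W=N^{-1}\sum_j\bar D_j$. Then $\mathbb P(|W|\le M)\ge0.89$. The centered summands of $W$ are bounded by $2M$, so the Berry–Esseen inequality forces $\operatorname{Var}W\le CM^2$. Chebyshev's inequality now gives
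$$|\mathbb EW|\le CM. \tag{15}$$

Suppose that (5) fails. Then for every integer $J\ge1$ there are arbitrarily large $U$ with $\psi^*(2^JU)\le2\psi^*(U)$. Fix $J$, take such a $U$ large, and set $n=\lceil\psi^*(U)\rceil$. The constants below do not depend on $J$.

By (14), the exponent $\tilde\chi_i$ of $UY_i$ satisfies
$$c\le\tilde\chi_i^*(u)\le C,\qquad 1\le u\le2^J. \tag{16}$$
Put $\varphi_i=e^{-\tilde\chi_i}$ and $L_i=\log|UY_i|$. For every $x>0$,
$$\max_{[0,1]}(1-\varphi_i)\le\frac{x^2}2+2\mathbb P(|UY_i|>x),\qquad \int_0^1\varphi_i(u)\,du\le\mathbb P(|UY_i|\le x)+\frac1x.$$
Both left sides are bounded below by (16). Hence
$$\mathbb P(L_i\ge-C)\ge c,\qquad \mathbb P(L_i\le C)\ge c. \tag{17}$$

Consider a block with $\mu_j<2MN$, and label its increments 1 and 2. Then $\mathbb P(|D_j|>3MN)\le p_j$. If $|L_1-L_2|\ge1$, then $D_j\ge|L_1-L_2|/2-1$. Thus $\mathbb P(|L_1-L_2|>6MN+2)\le p_j$. By independence and (17), $\mathbb P(|L_i|>7MN)\le Cp_j$ for $i=1,2$ and large $N$.

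Outside an event of probability at most $Cp_j$, therefore, $\bar D_j=D_j$, and $L_1$, $L_2$ and $\log|U(Y_1+Y_2)|$ are all at most $10MN$ in absolute value. Put $B=e^{11MN}$ and
$$\tilde D_j=\ell_B(UY_1+UY_2)-\tfrac12\ell_B(UY_1)-\tfrac12\ell_B(UY_2).$$
Then $|\tilde D_j-\bar D_j|$ is at most 1 outside that event, and at most $25MN$ always. By (8),
$$\mathbb E\tilde D_j=\frac12\int_0^\infty\{\varphi_1(1-\varphi_2)+\varphi_2(1-\varphi_1)\}(e^{-u/B}-e^{-uB})\frac{du}u.$$
The integrand is nonnegative, and the weight $e^{-u/B}-e^{-uB}$ exceeds $1/2$ on $[1,2^J]$ for large $N$. By (16) and Lemma 1(ii), each of the $J$ dyadic intervals in $[1,2^J]$ contributes at least $c$. Hence
$$\mathbb E\bar D_j\ge cJ-1-CMNp_j.$$
For large $N$ this also holds when $\mu_j\ge2MN$, since then $\bar D_j\ge MN$. Averaging gives $\mathbb EW\ge cJ-1-CM$, which contradicts (15) for large $J$. ◇

Call $\chi$ a *tangent* of $\psi$ along $t_l\downarrow0$ if $t_l\psi(b_l\,\cdot)\to\chi$ locally uniformly, for some $b_l$ with $t_l\psi^*(b_l)\to1$. A tangent is a symmetric exponent with $\chi^*(1)=1$.

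**Lemma 5.** *Assume (5).*

(i) *Every sequence $t_l\downarrow0$ has a subsequence along which a tangent exists. The Lévy process $V$ of a tangent satisfies $\mathbb E|V_s|^{\pm\varepsilon}<\infty$ for some $\varepsilon>0$ and all $s>0$.*

(ii) *Let $V$ belong to a tangent along $t_l$, and let $1/(n_lt_l)\to s\in(0,\infty)$. Then, in probability,*
$$\hat H_{n_l,k}\to\frac{\mathbb E\log|V_{ks}|-\mathbb E\log|V_s|}{\log k},\qquad \hat v_{n_l}\to\operatorname{Var}\log|V_s|.$$

**Proof.** Suppose first that the jumps of $Z$ are bounded by one. Then $\psi^*(u)$ is comparable to $u^2$ on $(0,u_*]$, so (5) holds for all $u>0$ with a smaller $c$. Hence
$$t_l\psi^*(b_lu)\le Cu^\eta\quad(u\le1),\qquad t_l\psi^*(b_lu)\ge cu^\eta\quad(u\ge1). \tag{18}$$
By (P1) and the Arzelà–Ascoli theorem, tangents exist along subsequences. By (7) and Lemma 1(ii), a variable $V'$ whose exponent obeys bounds of the form (18) satisfies
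$$\mathbb P(|\log|V'||>x)\le Ce^{-\eta x/2}. \tag{19}$$
This proves (i). By (14), the bound (19) also holds uniformly for the variables $b_lY_i$ and their block sums.

Since $\sigma$ is uniformly continuous, the exponent of $b_lY_i/\sigma(i/n_l)$ converges to $s\chi$, uniformly in $i$. The statistic $D_j$ is unchanged when its increments are multiplied by a common factor. So it converges in law, uniformly in $j$, to the same statistic for $k$ iid copies of $V_s$. By (19), all its moments converge as well. Chebyshev's inequality gives the first limit in (ii), and the second follows in the same way.

In general, removing the jumps larger than one changes $\psi$ by a bounded function. This preserves (5) and the tangents. Condition on the removed jumps. For large $n$, each of the finitely many affected blocks contains one of them. In such a block, the affected increment and the block sum converge in probability to a nonzero constant. The other logarithms are $O_p(\log n)$, since $\log b_l=O(\log n_l)$ by (5). Thus the removal changes $\hat H_{n,k}$ and $\hat v_n$ by $O_p(n^{-1}\log^2n)$. ◇

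**Proof of Theorem 1.** Part (i) follows from Lemmas 4 and 5.

For (ii), denote the two limits by $\alpha$ and $\alpha'$. Lemma 4 gives (5). Let $\chi$ be any tangent, with process $V$, and put $\mu(x)=\mathbb E\log|V_{e^x}|$. This function is continuous by (13). Lemma 5 with $n_l=\lceil e^{-x}/t_l\rceil$ gives
$$\mu(x+\log2)-\mu(x)=\frac{\log2}\alpha,\qquad \mu(x+\log3)-\mu(x)=\frac{\log3}{\alpha'},\qquad x\in\mathbb R.$$
Both $\mu(x)-x/\alpha$ and $\mu(x)-x/\alpha'$ are periodic and hence bounded, so $\alpha=\alpha'$. A continuous function with periods $\log2$ and $\log3$ is constant. Therefore
$$\mathbb E\log|V_s|=\alpha^{-1}\log s+\text{const},\qquad s>0. \tag{20}$$

By (13), uniqueness of Laplace transforms and monotonicity of $q$, the function $q(v)-\alpha^{-1}\log v$ is constant. If $\alpha\ge1$, Lemma 2 and $\chi^*(1)=1$ give $\chi(u)=|u|^\alpha$, and (P1) gives $\alpha\le2$. Choose $a_t$ with $t\psi^*(1/a_t)=1$. Since all tangents coincide, $t\psi(u/a_t)\to|u|^\alpha$. This proves (ii).

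For (iii), normalize $a_t$ so that $t\psi(u/a_t)\to|u|^\alpha$ locally uniformly. Then $t\psi^*(u/a_t)\to u^\alpha$, so $t_l\psi^*(b_l)\to1$ forces $a_{t_l}b_l\to1$. Hence $|u|^\alpha$ is the only tangent. Taking $t_l=1/\psi^*(b_l)$ shows that $\psi^*(\lambda b)/\psi^*(b)\to\lambda^\alpha$ as $b\to\infty$, which implies (5).

Remove the jumps larger than one, at a cost of $o_p(n^{-1/2})$. By the proof of Lemma 5, the $D_j$ are then independent and converge to $D$, uniformly in $j$ and with all moments. Lyapunov's theorem and the delta method give (iii), with $1/\alpha_{n,k}$ equal to the mean of $\hat H_{n,k}$ after the removal. ◇

**Proof of Corollary 1.** Either side of the equivalence implies local stability, and hence convergence of the index estimators. Normalize $a_s$ so that $|S|$ has median one. The weighted empirical distribution function of the values $|Y_i|/a_{1/n}$ at $x$ has mean tending to $\mathbb P(\sigma(t)|S|\le x)$ and variance $O(1/(nh_n))$. The limit is continuous and strictly increasing for $x>0$. So $\hat\sigma(t)/(n^{1/\alpha}a_{1/n})\to\sigma(t)$ in probability.

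Consistency is therefore equivalent to $n^{1/\alpha}a_{1/n}\to1$, that is, to $n^{1/\alpha}Z_{1/n}\Rightarrow S$. By (P3), this is equivalent to $s^{-1/\alpha}Z_s\Rightarrow S$. ◇

### 7.3. Proof of Theorem 2

Let $0<\alpha<1$ and let $\varepsilon>0$ be small. Define a continuous function $T$ by $T(0)=0$, slopes $3,-3,3$ on the three thirds of $[0,\varepsilon]$, $T(s)=s$ on $[\varepsilon,1]$, and $T(s+1)=T(s)+1$. It maps each interval $[j,j+1]$ onto itself and preserves Lebesgue measure. Put
$$\psi(u)=\exp\{\alpha T(\log|u|)\}=|u|^\alpha+\sum_{j\in\mathbb Z}e^{j\alpha}\theta(e^{-j}u).$$
Here $\theta$ is even, continuous and supported in $\{1\le|u|\le e^\varepsilon\}$. Moreover $|\theta|\le C\varepsilon$, and $\theta'$ has total variation at most $C$.

Hence $\hat\theta(x)=(2\pi)^{-1}\int\theta(u)\cos(ux)\,du$ satisfies $|\hat\theta(x)|\le C\min(\varepsilon^2,x^{-2})$. Fourier inversion and $\theta(0)=0$ give $\theta(u)=-\int(1-\cos ux)\hat\theta(x)\,dx$. Let $c_\alpha|x|^{-1-\alpha}$ be the Lévy density of $|u|^\alpha$, and define
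$$\nu(dx)=\Big\{c_\alpha|x|^{-1-\alpha}-\sum_je^{j(1+\alpha)}\hat\theta(e^jx)\Big\}dx.$$
With $y_j=e^j|x|$, the series is absolutely bounded by
$$C|x|^{-1-\alpha}\sum_j\min(\varepsilon^2y_j^{1+\alpha},\,y_j^{\alpha-1})\le C\varepsilon^{1-\alpha}|x|^{-1-\alpha}.$$
This step uses $\alpha<1$. For small $\varepsilon$, $\nu$ is therefore a positive Lévy measure, and its exponent is $\psi$.

Since $\psi(u)$ is comparable to $|u|^\alpha$, condition (5) holds, and Lemma 3 applies by (7). Since $T$ preserves measure, $q(v)=\alpha^{-1}\log v$. The assertion about $\mathbb E\log|Z_t|$ follows from (13).

The identity $\psi(eu)=e^\alpha\psi(u)$ shows that every tangent has the form $t\psi(b\,\cdot)$ with $t,b>0$. Each of these satisfies (20), and none is a power. So $Z$ is not locally stable, while Lemma 5 and a subsequence argument give $\hat\alpha_{n,k}\to\alpha$.

For (ii), take the Lévy density
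$$|x|^{-1-\alpha}\{1+\tfrac12\cos(2\pi\alpha\log|x|/\log k)\}.$$
Its exponent is comparable to $|u|^\alpha$, is not a power, and satisfies $\psi(k^{1/\alpha}u)=k\psi(u)$. Every tangent again has the form $t\psi(b\,\cdot)$, so $V_{ks}$ has the law of $k^{1/\alpha}V_s$. Lemma 5 completes the proof. ◇

### 7.4. Proof of Theorem 3

Suppose that the assertion fails for some $\varepsilon$. Take counterexamples with $k_0=l$ and $\delta=1/l$, having exponents $\psi_l$ and indices $\alpha_l$. We may assume that $\alpha_l\to\alpha\in[1,2]$. Finiteness of $m(1)$ excludes compound Poisson processes, so we can rescale to make $\psi_l^*(1)=1$.

Put $\varphi_l=e^{-\psi_l}$, and consider the image of the measure $\varphi_l(1-\varphi_l)\,d\omega_0$ under the map $\varphi_l$. By (4), its $j$th moment tends to $\alpha^{-1}\log\{(j+2)/(j+1)\}$ for each $j\ge0$. These are the corresponding moments for $e^{-u^\alpha}$. Moments determine weak convergence of finite measures on $[0,1]$. Consequently
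$$\omega_0\{a\le\psi_l\le b\}\to\alpha^{-1}\log(b/a),\qquad 0<a<b<\infty. \tag{21}$$

If $\psi_l^*(2^{-J})\ge\eta$, then Lemma 1(ii) gives $\omega_0\{c_0\eta\le\psi_l\le1\}\ge J/4$. So by (21), for each $\eta\in(0,1)$ there is a $J$ with $\psi_l^*(2^{-J})<\eta$ for all large $l$. By (P1), a subsequence of $\psi_l$ converges locally uniformly to a symmetric exponent $\chi$ with $\chi^*(1)=1$. Fatou's lemma gives
$$\omega_0\{a<\chi<b\}\le\alpha^{-1}\log(b/a). \tag{22}$$
Together with Lemma 1(ii), this shows that $\chi$ is unbounded.

Next we show that no mass in (21) escapes to infinity. Fix $v>0$ and an integer $j\ge1$, and choose $U$ with $\chi^*(U)>9j^2v$. Translation to the right by at most $U$ reduces the $\omega_0$-measure of a subset of $(U,\infty)$ by at most one half. Lemma 1(i) and (21) therefore give
$$\limsup_l\omega_0\{u>U:\psi_l(u)\le v\}\le\frac{2\log(4j^2)}{\alpha j}. \tag{23}$$
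The right side tends to zero as $j\to\infty$. For large $l$, the sets $\{\psi_l\ge a\}$ also stay away from the origin. The reverse Fatou lemma on compact intervals now yields $\omega_0\{a\le\chi\le b\}\ge\alpha^{-1}\log(b/a)$.

By (23) and Fatou's lemma, the function $q$ of $\chi$ is finite. By (22), the level sets of $\chi$ are null, so $q(b)-q(a)=\alpha^{-1}\log(b/a)$. Lemma 2 gives $\chi(u)=|u|^\alpha$. The laws with exponents $\psi_l$ and $|u|^{\alpha_l}$ thus have the same continuous weak limit. Their Kolmogorov distance tends to zero, which is a contradiction. ◇

### 7.5. Proof of Theorem 4

Apply Lemma 3 with $\chi=\psi$ and $t_0=1$. For $v>0$,
$$\operatorname{Cov}(\mathbf 1_{\xi\ge v},\log\xi)=\int_v^\infty(\log x+\gamma)e^{-x}dx=\int_1^\infty\frac{e^{-v}-e^{-kv}}{k(k-1)}\,dk.$$
To check the second equality, note that both sides vanish as $v\to\infty$. The derivative of the right side is
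$$e^{-v}\int_0^\infty\Big(e^{-sv}-\frac1{1+s}\Big)\frac{ds}s=-e^{-v}(\log v+\gamma).$$

Integrate the identity against the positive measure $dq(v)$. By (4), $m(k)-m(1)=\int(e^{-v}-e^{-kv})\,dq(v)$. So Tonelli's theorem gives $\operatorname{Cov}(q(\xi),\log\xi)=\pi^2\bar H/6$. In particular $0<\bar H<\infty$. Since $\operatorname{Var}\log\xi=\pi^2/6$, formula (13) becomes
$$\operatorname{Var}\log|Z_1|-\frac{\pi^2}{12}-\frac{\pi^2}6\bar H^2=\operatorname{Var}\{q(\xi)-\bar H\log\xi\}+\mathbb Eg(\xi).$$
This proves (6). Equality holds exactly when there is a $c>0$ such that $A_v=(0,cv^{\bar H}]$ up to a null set, for almost every $v$. By continuity, this means that $\psi(u)=|u/c|^{1/\bar H}$. Part (i) follows.

In (ii), local stability implies the stated convergence by Theorem 1(iii) and Lemma 5. Conversely, assume the convergence. The derivation of (20) did not use $\alpha\ge1$, so every tangent process has $\bar H=1/\alpha$. By Lemma 5 it attains equality in (6). Hence every tangent is $|u|^\alpha$, and $Z$ is locally $\alpha$-stable. ◇

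### 7.6. Proof of Theorem 5

We need a second uniqueness lemma. Its proof uses the Cauchy transform in the manner of the theory of quadrature domains; see Aharonov and Shapiro (1976).

**Lemma 6.** *Let $f:(0,\infty)\to\mathbb R$ be continuous, with $|f(x)|\le Cx$. Suppose that, for a constant $\beta$,*
$$\int_0^\infty e^{-sx}\sin\{sf(x)\}\frac{dx}x=\beta\qquad\text{for all }s>0. \tag{24}$$
*Then $f(x)=x\tan\beta$.*

**Proof.** If $f\equiv0$, then $\beta=0$. Otherwise, after changing the signs of $f$ and $\beta$ if necessary, let $I$ be a component of $\{f>0\}$. Write $z=x+iy$ and put
$$\Omega=\{x\in I,\ |y|<f(x)\},\qquad \Omega^e=\{z\ne0:x\le0\}\cup\{x>0,\ |y|>|f(x)|\}.$$
Both sets are open and connected.

Let $\varpi(z)=\operatorname{sgn}f(x)/x$ if $x>0$ and $|y|<|f(x)|$, and let $\varpi(z)=0$ otherwise. This function is supported in a sector $|\arg z|\le\theta_0<\pi/2$, and $|\varpi(z)|\le C/|z|$. Integration in $y$ turns (24) into
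$$\iint e^{-s\zeta}\varpi(\zeta)\,dA(\zeta)=2\beta/s,$$
where $dA$ is area measure. Define
$$F(z)=\iint\Big(\frac1{\zeta-z}-\frac1{\zeta+1}\Big)\varpi(\zeta)\,dA(\zeta).$$
This function is continuous on $\mathbb C\setminus\{0\}$ and holomorphic on $\Omega^e$. Away from the origin it satisfies $\partial F/\partial\bar z=-\pi\varpi$ in the sense of distributions.

For $\operatorname{Re}z<0$, the kernel equals $\int_0^\infty e^{-s\zeta}(e^{sz}-e^{-s})\,ds$. Fubini's theorem applies because $\iint|e^{-s\zeta}\varpi|\,dA\le C/s$. Frullani's integral then gives
$$F(z)=-2\beta\operatorname{Log}(-z). \tag{25}$$
By analytic continuation, (25) holds throughout $\Omega^e$. For $z$ in the sector we also have
$$|F(z)-F(-|z|)|\le C\iint_{|\arg\zeta|\le\theta_0}\frac{|z|\,dA(\zeta)}{|\zeta-z|\,\big|\zeta+|z|\big|\,|\zeta|}\le C, \tag{26}$$
since the integral is scale invariant and is bounded for $|z|=1$.

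Now put
$$w(z)=x\exp\Big\{\frac{F(z)+2\beta\operatorname{Log}z}{2\pi}\Big\}.$$
Since $\partial(\log x)/\partial\bar z=1/(2x)$, the function $F+2\pi\log x$ is holomorphic on $\Omega$. Hence so is $w$. By (25) and (26), $|w(z)|\le C|z|$ on $\Omega$. By (25) and continuity, the boundary values are
$$w(x\pm if(x))=xe^{\pm i\beta},\qquad x\in I. \tag{27}$$

Thus $G=\operatorname{Re}(w-z\cos\beta)$ is harmonic on $\Omega$, continuous on its closure, zero on its boundary, and $O(|z|)$. Choose $\kappa\in(1,\pi/(2\theta_0))$. The maximum principle gives $|G|\le\varepsilon\operatorname{Re}z^\kappa$ for every $\varepsilon>0$. So $G=0$, and $w-z\cos\beta$ is constant on $\Omega$.

Subtracting the two values in (27) gives $f(x)\cos\beta=x\sin\beta$ on $I$. Hence $\cos\beta\ne0$ and $f(x)=x\tan\beta$ on $I$, with $\tan\beta>0$. The function $f$ would vanish at any endpoint of $I$ in $(0,\infty)$. Therefore $I=(0,\infty)$. ◇

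**Proof of Theorem 5.** We start with an observation. Suppose that a family of variables has tight symmetrizations, and that their probabilities of being positive stay away from 0 and 1. Then the family is tight. Indeed, the variables centered at their medians are tight by the symmetrization inequality. Unbounded medians would therefore drive the probabilities to 0 or 1.

For (i), choose $a_t$ with $t\psi(u/a_t)\to|u|^\alpha$. By the observation, $Z_{1/n}/a_{1/n}$ is tight. Let $V_1$ be its limit along a subsequence $n_l$, and let $V$ be the associated Lévy process. Its exponent has the form
$$\Psi_V(u)=u^\alpha-if(u^\alpha),\qquad u>0,$$
with $f$ real and continuous. In particular $V_s$ has a density.

With $n_l'=\lceil n_l/s\rceil$, we have $Z_{1/n_l'}/a_{1/n_l}\Rightarrow V_s$. So $\mathbb P(V_s>0)=\rho$ for all $s>0$. The variables $s^{-1/\alpha}V_s$, $s>0$, have a common symmetrization, so they are tight as well. By (P3), $s\Psi_V(s^{-1/\alpha})$ is bounded. This says that $|f(x)|\le Cx$.

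The inversion formula
$$\mathbb P(V_s>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{-s\Psi_V(u)}\frac{du}u$$
now gives (24) with $\beta=\pi\alpha(\rho-1/2)$. By Lemma 6, $\Psi_V(u)=(1-i\tan\beta)u^\alpha$. This is a strictly stable exponent and does not depend on the subsequence. Thus $Z_{1/n}/a_{1/n}$ converges. Normalizing $Z_t$ by $a_{1/\lceil1/t\rceil}$ extends the convergence to all $t\downarrow0$.

In (ii), (b) clearly implies (c). Assume (c). For $\sigma\equiv1$ and $n=2n'$, the differences $Y_{2i}-Y_{2i-1}$ are iid with exponent $\psi/n'$. By Theorem 1(ii), the symmetric process with exponent $\psi$ is locally $\alpha$-stable, and hence so is $Z-Z'$. Also $\mathbb P(Z_{1/n}>0)=\mathbb E\hat\rho_n\to\rho$. Part (i) gives (a).

Finally assume (a). By (P3), $Y_i/\{a_{1/n}\sigma(i/n)\}\Rightarrow S$ uniformly in $i$, so $\hat\rho_n\to\rho$. The normalized differences converge uniformly to $S-S'$, which is symmetric $\alpha$-stable. As in the proof of Theorem 1(iii), $\psi$ satisfies (5).

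After the jumps larger than one are removed, (19) holds for the normalized differences and their block sums. For small values this is because the second bound in (7) involves only $|\varphi|$. For large values the bound holds for the symmetrizations, and it transfers because the medians are bounded. The rest of the proof of Lemma 5 applies unchanged and gives $\tilde\alpha_{n,k}\to\alpha$. ◇

### 7.7. Proof of Theorem 6

For (i), put $a_t=(\mathbb E|Z_t|^p)^{1/p}$ and $c_p=\int(1-\cos u)\,\omega_p(du)$. The variables $Z_t/a_t$ are tight. Take a sequence $t_l$ tending to the limit in question, along which $\chi_l=t_l\psi(\cdot/a_{t_l})$ converges locally uniformly to some $\chi$. Regular variation gives
$$\int(1-e^{-s\chi_l})\,d\omega_p=c_p\frac{\mathbb E|Z_{st_l}|^p}{\mathbb E|Z_{t_l}|^p}\to c_ps^{p/\alpha},\qquad s>0. \tag{28}$$

Given $k\ge1$, choose $\delta>0$ such that $\chi_l\le1/k$ on $[0,\delta]$ for large $l$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, relation (28) with $s=k$ gives
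$$\limsup_l\int_0^\delta\chi_l\,d\omega_p\le2c_pk^{p/\alpha-1}.$$
This is small for large $k$, because $p<\alpha$. The measure $\omega_p$ is finite on $[\delta,\infty)$, so we can pass to the limit in (28). We obtain
$$s\int_0^\infty e^{-sv}\omega_p\{\chi>v\}\,dv=\int(1-e^{-s\chi})\,d\omega_p=c_ps^{p/\alpha}.$$
Hence $v^{p/\alpha}\omega_p\{\chi>v\}$ is a positive constant. Lemma 2 gives $\chi(u)=c|u|^\alpha$, and the last display determines $c$. This proves (i).

For (ii), necessity is classical. The sequence $a_n$ is regularly varying with index $1/\alpha$, and absolute moments of order $p<\alpha$ converge (de Acosta and Giné, 1979). A nondegenerate strictly stable law with $\alpha\ge1$ is continuous and charges both half-lines.

For sufficiency, run the symmetric walk $S_n-S_n'$ on an independent unit-rate Poisson clock. This gives a Lévy process with exponent $1-|\varphi|^2$, where $\varphi$ is the characteristic function of one step. By regular variation and concentration of the Poisson law, its $p$th absolute moment at time $t$ is asymptotic to $\mathbb E|S_{\lfloor t\rfloor}-S'_{\lfloor t\rfloor}|^p$. Part (i) gives $a_n$ with
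$$n\{1-|\varphi(u/a_n)|^2\}\to2|u|^\alpha.$$
Thus $|\varphi(u/a_n)|^n\to e^{-|u|^\alpha}$.

By the observation in Section 7.6, $S_n/a_n$ is tight. If it converges to $V_1$ along $n_l$, then $V_1$ is infinitely divisible and $S_{\lfloor sn_l\rfloor}/a_{n_l}\Rightarrow V_s$ for every $s>0$ (Kallenberg, 2002, Chapters 15–16). So $\operatorname{Re}\Psi_V(u)=|u|^\alpha$, and $\mathbb P(V_s>0)$ equals $\lim_n\mathbb P(S_n>0)$ for all $s$. The proof of Theorem 5(i) shows that these two properties determine a unique strictly stable law. ◇

## References

Aharonov, D., Shapiro, H.S., 1976. Domains on which analytic functions satisfy quadrature identities. Journal d'Analyse Mathématique 30, 39–73.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press.

Braverman, M.Sh., 1985. Characteristic properties of normal and stable distributions. Theory of Probability and Its Applications 30.

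de Acosta, A., Giné, E., 1979. Convergence of moments and related functionals in the general central limit theorem in Banach spaces. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 48, 213–231.

Doney, R.A., 1977. A note on a condition satisfied by certain random walks. Journal of Applied Probability 14, 843–849.

Emery, D.J., 1975. On a condition satisfied by certain random walks. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 31, 125–139.

Esseen, C.G., 1968. On the concentration function of a sum of independent random variables. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 9, 290–308.

Halász, G., 1977. Estimates for the concentration function of combinatorial number theory and probability. Periodica Mathematica Hungarica 8, 197–211.

Ivanovs, J., 2018. Zooming in on a Lévy process at its supremum. The Annals of Applied Probability 28, 912–940.

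Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer, New York.

Kulyk, O.M., Masuda, H., 2026. LAD estimation of locally stable SDE. arXiv:2603.28564.

Mandelbrot, B., 1963. The variation of certain speculative prices. Journal of Business 36, 394–419.

Müller, U.A., Dacorogna, M.M., Olsen, R.B., Pictet, O.V., Schwarz, M., Morgenegg, C., 1990. Statistical study of foreign exchange rates, empirical evidence of a price change scaling law, and intraday analysis. Journal of Banking and Finance 14, 1189–1208.

Sato, K., 1999. Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press.

Todorov, V., 2015. Jump activity estimation for pure-jump semimartingales via self-normalized statistics. The Annals of Statistics 43, 1831–1864.

Todorov, V., Tauchen, G., 2010. Activity signature functions for high-frequency data analysis. Journal of Econometrics 154, 125–138.

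Zhao, Z., Wu, W.B., 2009. Nonparametric inference of discretely sampled stable Lévy processes. Journal of Econometrics 153, 83–92.

Zolotarev, V.M., 1986. One-Dimensional Stable Distributions. American Mathematical Society, Providence.
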